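# Purchasing Mean-Reverting Items with a Fixed Ordering Cost and Many Deadlines Can Require Exponentially Many Price Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dourban and Yedidsion proved that an item with a Gaussian mean-reverting price and a deadline should be bought when its price falls below a single threshold. We study how far this structure extends to a schedule of demands with a fixed cost per order, keeping their nonincreasing holding rates and their price process, with positive autocorrelation. One threshold suffices if the fixed cost is zero, if there is only one demand date, or if the price has no noise. Without these restrictions, the worst-case number of thresholds for the first ordering decision in an $N$-period problem is $2^{\Theta(N)}$. The lower bound holds for every positive fixed cost and volatility, with a suitably chosen demand schedule and time-varying holding rates. We also count only the thresholds that can be detected at a given precision. This count can still be exponential in $KT$, the reversion rate times the horizon, and we give an upper bound of matching exponential order, up to a quasi-polynomial factor and a logarithmic dependence on the precision.

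## 1 Introduction

A buyer who faces a fluctuating price would like a rule of the form "order when the price is below $b$". Dourban and Yedidsion [4] justified such a rule for one item with a deadline, a Gaussian $AR(1)$ price and nonincreasing holding rates, and computed $b$ by binary search. Their motivating example is an airport that buys fuel for scheduled flights. Such a buyer has many deadlines and usually pays for each delivery. Neither feature alone changes the form of the rule. This paper shows that together they change it drastically: as today's price rises, the optimal decision can alternate between ordering and waiting exponentially many times.

In inventory theory, fixed ordering costs with known demands go back to Wagner and Whitin [12]. Kalymon [8] treated Markovian prices and obtained $(s(p),S(p))$ policies. This describes the decision as a function of the stock at a given price, whereas we fix the stock and vary the price. Berling and Martínez-de-Albéniz [1] study price-dependent base-stock levels. Hall and Rust [7] report, for their model of a steel wholesaler, $(s,S)$ bands that decrease with the spot price, which gives one price threshold at each stock level. Rossi, Chen and Tarim [10] show that order capacities can disconnect the ordering region in the stock variable.

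The closest earlier phenomenon comes from optimal stopping. Décamps, Mariotti and Villeneuve [3] showed that an investor who chooses between two projects may wait near the price at which they are equally good, so that the investment region has two components. We use this mechanism. Our construction feeds its output back into it, and each application doubles the number of thresholds at the expense of three more demands. Doubling oscillations by composition is familiar in other settings, see Telgarsky [11]. The difficulty here is to obtain it from ordering decisions alone, although the Gaussian transition in every period smooths the value function.

A third related stream is parametric optimization. Without noise, our problem is a shortest path problem whose arc costs are affine in today's price. Gusfield [6] showed that such problems have $N^{O(\log N)}$ breakpoints. This order is attained in general graphs (Carstensen [2]) and in planar graphs (Gajjar and Radhakrishnan [5]). Our lower bound exceeds what any deterministic construction of that kind can give. We know of no earlier superpolynomial lower bound on the number of price thresholds in a purchasing model.

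We prove three results, all for a one-period autocorrelation $1-K\,dt\in(0,1)$. First, for every positive fixed cost and volatility, some demands and nonincreasing holding rates require at least $2^{\lfloor (N-1)/3\rfloor}$ thresholds (Theorem 1). Second, no instance requires more than $16^N$ (Theorem 2). Third, suppose that $K\,dt\le 1/2$ and that normalized cost differences below $\epsilon$ are ignored. Then the count is at most $4^{KT}N^{O(\log N)}\log^{3/2}(1/\epsilon)$, and for large $KT$ it can be $2^{\Omega(KT)}$ with $\epsilon=2^{-O(KT)}$ (Theorems 3 and 4). The examples use time-varying holding rates, as permitted in [4].

Section 2 sets up the model and treats the cases with one threshold. Section 3 contains the construction. Section 4 gives the upper bounds and the analysis at finite precision.

## 2 Model

Decisions are made at the dates $t_n=n\cdot dt$, $0\le n\le N$, and $T=t_N$. As in [4], the price $X_n$ at $t_n$ satisfies

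$$X_{n+1}=\theta+\rho\,(X_n-\theta)+\sigma\sqrt{dt}\,Z_{n+1},\qquad \rho=1-K\,dt, \tag{1}$$

where the $Z_n$ are independent standard normal variables. We assume $0<\rho<1$ throughout, and write $Pf(x)=E[f(X_{n+1})\mid X_n=x]$. The letter $Z$ denotes a standard normal variable, with density $\phi$ and distribution function $\Phi$. We put $f^\pm=\max\{\pm f,0\}$ and

$$\psi(v)=E(v+Z)^+=\phi(v)+v\Phi(v).$$

A known demand $d_n\ge0$ is due at $t_n$, $1\le n\le N$. Let $D_n=d_1+\dots+d_n$, $D_0=0$ and $D=D_N>0$, and let $m$ be the number of positive demands. The buyer starts without stock and buys $D$ units in total. Orders arrive at once and shortages are forbidden. An order costs $A\ge0$ plus the current price per unit. Holding a unit from $t_n$ to $t_{n+1}$ costs $dt\cdot h_n$, where $h_0\ge\dots\ge h_{N-1}\ge h_N=0$. The model of [4] has $A=0$ and a single demand at $t_N$.

Let $V_n(q,x)$ be the optimal expected cost from $t_n$ on, when $q$ units were bought before $t_n$ and $X_n=x$. Then $V_{N+1}(D,\cdot)=0$ and

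$$V_n(q,x)=\min_{\max\{q,D_n\}\le q'\le D}\Big\{A\mathbf 1_{q'>q}+(q'-q)x+dt\,h_n(q'-D_n)+PV_{n+1}(q',\cdot)(x)\Big\}. \tag{2}$$

By induction, $V_n(q,\cdot)$ is concave with slopes in $[0,D-q]$. We call $D_0,\dots,D_N$ the *levels*.

**Definition 1** *Ordering gap*

Let $U(q',x)$ be the expression in braces in eq. (2) for $n=0$ and $q=0$. The ordering gap is

$$G(x)=\min\{U(q',x): q'\text{ a positive level}\}-U(0,x).$$

The following lemma is the usual reduction in lot sizing, compare [12].

**Lemma 1** *If $q$ is a level, the minimum in eq. (2) is attained at a level. If $G(x)<0$, every optimal policy orders at $t_0$. If $G(x)>0$, none does.*

**Proof.** We show by backward induction that $V_n(\cdot,x)$ is concave between consecutive levels. Put $g(q')=q'x+dt\,h_n(q'-D_n)+PV_{n+1}(q',\cdot)(x)$. By the induction hypothesis, $g$ is concave on $[D_{j-1},D_j]$ for $j>n$. For $q$ in this interval,

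$$V_n(q,x)+qx=\min\Big\{g(q),\ A+\min_{i\ge j}g(D_i)\Big\},$$

which is concave. On $[D_{n-1},D_n)$ the left side equals the constant $A+\min_{i\ge n}g(D_i)$, and at $D_n$ it is no larger. This completes the induction and proves the first claim.

The case $G(x)<0$ is immediate. If $G(x)>0$, then at $n=0$ we have $A+g(q')>g(0)$ for all positive levels $q'$. By concavity the same holds for all $q'>0$. ∎

**Definition 2** *Number of thresholds*

For $\eta\ge0$, let $S_\eta(f)$ be the supremum of the integers $l$ for which there are points $x_0<\dots<x_l$ where $|f|>\eta$ and the signs of $f$ alternate. It is zero if there are no such points. The number of thresholds is $\mathcal N=S_0(G)$. The number of thresholds at precision $\epsilon$ is $\mathcal N_\epsilon=S_{\epsilon D\sigma\sqrt{dt}}(G)$.

By Lemma 1, the set of prices at which any optimal policy orders at $t_0$ has at least $\mathcal N/2$ connected components.

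**Lemma 2** *If $A=0$, or $m=1$, or $\sigma=0$, then there is a price $b$ such that $G<0$ below $b$ and $G>0$ above $b$.*

**Proof.** If $A=0$, the units can be bought independently of each other. Let $g_i(x)$ be the ordering gap for one unit due at $t_i$. Its slopes are at least $1-\rho$. Hence $G=\min_{j:D_j>0}\sum_{i\le j}d_ig_i$ has slopes bounded below by a positive constant.

If $m=1$, the levels are $0$ and $D$. Exactly one order is placed, so $G$ does not depend on $A$.

If $\sigma=0$, let $t_j$ be the first date with positive demand, and put

$$p(x)=\min_{1\le n\le j}\Big\{\theta+\rho^n(x-\theta)-dt\sum_{i<n}h_i\Big\}.$$

If $x<p(x)$, a buyer who waits gains by moving the first order to $t_0$. If $x>p(x)$, a buyer who orders at $t_0$ gains by moving that order to a minimizing date. The function $x-p(x)$ has slopes at least $1-\rho$. ∎

## 3 Dynamic Programming based construction

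In this section $A>0$ and $\sigma>0$. Our instance has a sequence of equal small demands followed by one large demand. The costs are arranged so that it is almost equally good for an order to cover two or three small demands. These choices determine on which of two dates the large demand is bought, and in the limit this is the only way in which the price affects the cost.

### 3.1 Commitment loss and the ordering gap

Fix integers $r,k\ge1$. Demands will be $r$ periods apart, so we put

$$\alpha=\rho^r,\qquad s^2=\sigma^2dt\,\frac{1-\rho^{2r}}{1-\rho^2},\qquad Qf(y)=Ef(\alpha y+Z).$$

Suppose that the cost difference between two alternatives will be $g$ after one transition. The loss from choosing before this transition rather than after it is

$$\min\{Qg,0\}-Q\min\{g,0\}=\min\{Q(g^+),Q(g^-)\}. \tag{3}$$

**Definition 3** *Commitment loss*

Let $\mathcal Tf$ be the function in eq. (3) with $g=Q^2f$. For positive numbers $w_1,\dots,w_k$, define

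$$f_0(y)=(1-\alpha)y,\qquad B_j=\mathcal Tf_{j-1},\qquad f_j=B_j-w_j. \tag{4}$$

The operator $\mathcal T$ is positively homogeneous, and $B_1(y)=(1-\alpha)\alpha^2\psi(-\alpha|y|)$.

**Lemma 3** *Let $N\ge r(3k+1)$, let $w_1,\dots,w_k,\zeta>0$, and let $\mathcal Y\subset\mathbb R$ be finite. There are demands, nonincreasing holding rates, a price $x^*$ and a number $\lambda\in[D/2,D]$ such that*

$$B_k(y)-3w_k-\zeta\ \le\ \frac{G(x^*+sy)}{\lambda s}\ \le\ B_k(y)-2w_k+\zeta\qquad\text{for } y\in\mathcal Y. \tag{5}$$

**Proof.** Let $m=3k+1$. We may assume $N=rm$, since periods with zero demand and zero holding rate can be appended. We refer to $t_{ru}$ as *day* $u$.

Take a large $M$ and a small $d\in(0,1/m]$, and put $\lambda=A/(3Ms)$. The demand is $\lambda d$ on each of the days $1,\dots,m-1$, and $\lambda$ on day $m$. We measure quantities in units of $\lambda$ and costs in units of $\lambda s$. The fixed cost is then $3M$.

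*Step 1: Holding rates.* Given any real numbers $c_0,\dots,c_N$, put

$$dt\,h_n=s(c_n-c_{n+1})+\Lambda(1-\rho)\rho^n\quad(n<N),\qquad x^*=\theta-\Lambda,\qquad Y_n=\frac{X_n-\theta+\Lambda\rho^n}{s}.$$

For large $\Lambda$ these rates are positive and decreasing. The difference between $X_n+dt\sum_{i\ge n}h_i$ and $s(Y_n+c_n)$ is a constant that does not depend on $n$. Hence, up to a constant common to all policies, a unit bought at $t_n$ costs $Y_n+c_n$, holding included. We call $c_n$ the *surcharge*.

If $X_0=x^*+sy$, then $Y_0=y$. The law of $Y$ then does not depend on $\Lambda$, $M$ or $d$, and its transition operator from one day to the next is $Q$.

*Step 2: Surcharges.* Put $\omega_{3(k-j)}=w_j$ for $1\le j<k$, and $\omega_u=0$ for all other $u$. Starting from $\pi_{m-1}=\pi_m=\pi_{m+1}=0$, define for $u=m-2,\dots,1$

$$\gamma_u=\pi_{u+2}-\pi_{u+3},\qquad \pi_u=2\gamma_u+\pi_{u+2}+\omega_u.$$

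Then

$$j\gamma_u=\pi_u-\pi_{u+j}-\omega_u\qquad\text{for } j=2,3. \tag{6}$$

Let $\gamma_0=\gamma_1-w_k$, $\gamma_{m-1}=0$ and $\bar\gamma=\max_u|\gamma_u|$. These numbers do not depend on $M$ or $d$. We choose the following surcharges:

- $\big(M(m-1-\max\{u,1\})+\gamma_u\big)/d$ on day $u\le m-1$;
- $-2M$ on day $m$;
- $M(m-1)/d$ at every date that is not a day.

A *plan* is a feasible sequence of decisions whose cumulative purchases are levels. Its *charge* is the total of its fixed costs and surcharges. A plan is *regular* if there are days $1=u_1<\dots<u_l$, with gaps $2$ or $3$ and $u_l\in\{m-1,m\}$, such that its $i$-th order starts with the demand of day $u_i$ and is placed on that day. As an exception, the first order may be placed on day $0$.

Consider an order placed on day $u$ that covers $j\ge0$ small demands, starting with that of day $v$. Leaving aside the $\gamma$ terms and the large demand, its charge is

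$$3M+jM(m-1-u)=M\sum_{i=v}^{v+j-1}(m+1-i)+Me,\qquad e=\frac{(j-2)(j-3)}2+j(v-u).$$

Here day $0$ counts as $u=1$, and a date that is not a day counts as $u=0$. The sums over $i$ add up to the same constant for all plans. The number $e$ is a nonnegative integer, and it vanishes exactly when $j\in\{2,3\}$ and $u=v$.

For the last order, add the surcharge of the large demand to $Me$. The result is $M$ if the order is placed on day $m$, or on day $m-1$ with $j=1$. It is $3M$ on day $m-1$ with $j=0$. At any other date it is at least $(M-\bar\gamma)/d\ge2M$, provided $M\ge2\bar\gamma$.

The $\gamma$ terms of the small demands total at most $m\bar\gamma$ in absolute value. Therefore the charge of every irregular plan exceeds that of every regular plan by at least $M-2m\bar\gamma$.

By eq. (6), the $\gamma$ terms of a regular plan telescope. Up to a common constant, its charge is $-\sum_i\omega_{u_i}$, with a further reduction of $(u_2-1)w_k$ if it orders on day $0$.

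*Step 3: Passing to the limit.* Let $Y^*=\max_n|Y_n|$, which is integrable. The price part of the cost of a plan is at most $2Y^*$ in absolute value. It differs by at most $mdY^*$ from the value of $Y$ at the last order.

By Lemma 1 we need only consider policies that produce plans. Follow such a policy until it first prescribes a decision that is inconsistent with every regular plan. From that decision on, follow instead a regular plan that extends the earlier decisions. We can do so without changing whether an order is placed at $t_0$. On every price path, the cost increases by at most $(4Y^*-M+2m\bar\gamma)^+$. The expectation of this bound tends to zero as $M\to\infty$.

Thus, as $M\to\infty$ and $d\to0$, both terms of $G$ can be computed over regular plans, paying the price $Y$ only for the large demand. The value functions of this problem on an ordering day are

$$W_m(y)=W_{m-1}(y)=y,\qquad W_{m-2}=Q^2W_m,$$

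$$W_u=\min\{Q^2W_{u+2},Q^3W_{u+3}\}-\omega_u\qquad(1\le u\le m-3). \tag{7}$$

For every $y$ we obtain

$$\frac{G(x^*+sy)}{\lambda s}\longrightarrow\min\{Q^3W_3(y)-2w_k,\ Q^4W_4(y)-3w_k\}-QW_1(y). \tag{8}$$

*Step 4: Solving the recursion.* Let $u\le m-4$ be a multiple of $3$. We claim that $W_{u+2}=Q^2W_{u+4}$. This is the definition when $u=m-4$. For smaller $u$, backward induction and eq. (7) give

$$Q^3W_{u+5}=Q^5W_{u+7}\ge Q^2W_{u+4},$$

which proves the claim.

Now put $g=Q^2(W_{u+3}-QW_{u+4})$. Then $W_{u+1}=Q^3W_{u+4}+\min\{g,0\}$, so eq. (3) gives

$$\min\{Q^3W_{u+3},Q^4W_{u+4}\}-QW_{u+1}=\mathcal T(W_{u+3}-QW_{u+4}). \tag{9}$$

For $u\ge3$, the claim shows that the left side is $W_u+\omega_u-QW_{u+1}$. Since $W_{m-1}-QW_m=f_0$, iteration gives $W_3-QW_4=f_{k-1}$. Equation (9) with $u=0$ now shows that the limit in eq. (8) lies between $B_k-3w_k$ and $B_k-2w_k$. As $\mathcal Y$ is finite, eq. (5) holds for some $M$ and $d$. ∎

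### 3.2 Number of thresholds

The function $\mathcal Tf$ has a peak near each well-separated sign change of $f$. Subtracting a small constant turns each peak into two sign changes. The next lemma shows that this can be repeated despite the smoothing.

**Lemma 4** *For every $\alpha\in(0,1)$ and $k\ge1$ there are $w_1,\dots,w_k>0$ and points $y_0<\dots<y_{2^k}$ such that $B_k(y_i)<2w_k$ for even $i$ and $B_k(y_i)>3w_k$ for odd $i$.*

**Proof.** We consider families of continuous functions $H_R:\mathbb R\to[0,1]$, where $R$ tends to infinity along a sequence.

- A number $p$ is a *valley* if, for some $c>0$ and all large $R$, we have $H_R(y)\le e^{-cR^2}$ whenever $|y-pR|\le cR$.
- A number $p$ is a *peak* if, for some $c>0$ and all large $R$, we have $H_R\ge c$ on an interval $[y_R,y_R+1]$ with $y_R=pR+o(R)$.

No number is both. A family has *order* $n$ if there are $p_0<\dots<p_{2n}$ such that $p_i$ is a valley for even $i$ and a peak for odd $i$. The constant family $H_R=B_1$ has order $1$, with the points $-1,0,1$.

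Suppose that $H_R$ has order $n$. We find $\delta_R>0$ such that $H'_R=\mathcal T(H_R-\delta_R)/\delta_R$ has order $2n$ along a subsequence.

Put $F=Q^2H_R$ and $z_i=p_iR/\alpha^2$. Note that $Q^jH_R(y)=EH_R(\alpha^jy+s_jZ)$ with $1\le s_j^2\le j$. By the Gaussian tail bound there is $b>0$ such that, for even $i$ and large $R$,

$$F\le e^{-3bR^2}\ \text{ on }[z_i,z_i+3],\qquad QF(y)\le e^{-3bR^2}\ \text{ for }|y-z_i/\alpha|\le bR. \tag{10}$$

For odd $i$, we integrate over the unit interval of the peak only. For some $c'>0$ and large $R$, this gives

$$F(y)\ge c'e^{-(\sqrt b\,R+o(R))^2/2}\ge e^{-bR^2}\qquad\text{for }|y-z_i|\le\sqrt b\,R. \tag{11}$$

The interval $[e^{-2bR^2},e^{-bR^2}/2]$ contains $\Theta(R^2)$ integer powers $\delta$ of $4$. The corresponding sets $\{\delta/2<F<2\delta\}$ are disjoint, while $[z_0,z_{2n}+3]$ has length $O(R)$. For large $R$, one of these sets therefore meets $[z_0,z_{2n}+3]$ in measure less than $1$. Let $\delta_R$ be that power, and put $g=F/\delta_R-1\ge-1$. Then $H'_R=\min\{Q(g^+),Q(g^-)\}$ takes values in $[0,1]$.

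*Each $p_i/\alpha^3$ is a valley of $H'_R$.* For even $i$, eq. (10) gives $H'_R\le QF/\delta_R\le e^{-bR^2}$ within distance $bR$ of $z_i/\alpha$. For odd $i$, eq. (11) shows that $g^-$ vanishes within distance $\sqrt b\,R$ of $z_i$. Since $g^-\le1$, we get $H'_R\le\Pr(|Z|\ge\sqrt b\,R/2)$ within distance $\sqrt b\,R/2$ of $z_i/\alpha$.

*There is a peak between consecutive valleys.* Move the interval $J=[z,z+3]$ from $z=z_i$ to $z=z_{i+1}$. By eqs. (10) and (11), the measure of $J\cap\{g\ge1\}$ is $0$ at one end and $3$ at the other. By continuity it equals $1$ for some $z$. By the choice of $\delta_R$, the set $J\cap\{g\le-1/2\}$ then has measure at least $1$.

For $y\in[z/\alpha,z/\alpha+1]$ we have $\alpha y\in J$, and hence $H'_R(y)\ge\phi(3)/2$. Along a subsequence, $z/(\alpha R)$ converges to a peak in $[p_i/\alpha^3,p_{i+1}/\alpha^3]$. It is not an endpoint, because the endpoints are valleys.

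After $k-1$ such steps we have a family of order $2^{k-1}$. By homogeneity, each of its members is a positive multiple of $B_k$ for some positive $w_1,\dots,w_{k-1}$. Its values at the valleys tend to zero, and its values at the peaks stay bounded away from zero. A large $R$ and a suitable $w_k$ give the lemma. ∎

**Theorem 1** *For every $\theta$, $\sigma>0$, $A>0$, $0<K\,dt<1$ and $N\ge4$, there are demands and nonincreasing holding rates for which*

$$\mathcal N\ge2^{\lfloor (N-1)/3\rfloor}.$$

*All positive demands except the last can be taken equal.*

**Proof.** Take $r=1$ and $k=\lfloor (N-1)/3\rfloor$. Apply Lemma 3 to the numbers and points of Lemma 4. For small $\zeta$, the value $G(x^*+sy_i)$ is negative for even $i$ and positive for odd $i$. ∎

In particular, any extension of the algorithm of [4] that lists the thresholds must produce an output of exponential length on these instances.

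## 4 Bounds on the Number of Thresholds

We now show that the growth in Theorem 1 is the largest possible, up to the base of the exponential.

**Lemma 5** *For finite families of functions $f_i$ and $g_j$ on an interval, and $\eta\ge0$,*

$$S_\eta\big(\min_if_i-\min_jg_j\big)\le\sum_{i,j}S_\eta(f_i-g_j).$$

**Proof.** Take two consecutive points of an alternating sequence. Say the difference is below $-\eta$ at $x$ and above $\eta$ at $x'$. Let $i$ minimize $f_i(x)$ and let $j$ minimize $g_j(x')$. Then $f_i-g_j$ is also below $-\eta$ at $x$ and above $\eta$ at $x'$. Assign the interval between $x$ and $x'$ to the pair $(i,j)$. The intervals have disjoint interiors, so this pair receives at most $S_\eta(f_i-g_j)$ of them. ∎

We also use the variation diminishing property of the Gaussian kernel (Karlin [9]): if $f$ is continuous with at most linear growth, its convolution with a normal density has no more sign changes than $f$. Thus $S_0(Pf)\le S_0(f)$.

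**Theorem 2** *Every instance satisfies $\mathcal N\le\binom{N+m}{m}^2\le16^N$.*

**Proof.** Let $\nu_n(q)$ be the number of ways to complete a plan from the level $q$ at $t_n$. We claim that, for all feasible levels $q,\tilde q$ and every affine function $\ell$,

$$S_0\big(V_n(q,\cdot)-V_n(\tilde q,\cdot)+\ell\big)\le\nu_n(q)\,\nu_n(\tilde q).$$

For $n=N+1$ this reads $S_0(\ell)\le1$. For smaller $n$, apply Lemmas 1 and 5 to eq. (2). Since $P$ maps the affine functions onto themselves, a pair of decisions $q',\tilde q'$ contributes

$$S_0\Big(P\big[V_{n+1}(q',\cdot)-V_{n+1}(\tilde q',\cdot)+\ell'\big]\Big)\le\nu_{n+1}(q')\,\nu_{n+1}(\tilde q')$$

for some affine $\ell'$. Summing over the pairs proves the claim.

The same step applied to $G$ gives $\mathcal N\le\nu_0(0)^2$. A plan is determined by a nondecreasing sequence of $N$ terms among $m+1$ levels, so $\nu_0(0)\le\binom{N+m}m\le4^N$. ∎

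### 4.1 Number of thresholds at finite precision

Theorem 1 holds however slow the mean reversion is, but it gives no control over the size of $G$ between thresholds. The algorithm of [4] works to a prescribed precision, and so we now consider $\mathcal N_\epsilon$. Here the reversion rate governs the exponential growth.

**Theorem 3** *There is an absolute constant $C$ such that every instance with $\sigma>0$ and $N\ge2$ satisfies, for $0<\epsilon\le1/2$,*

$$\mathcal N_\epsilon\le\rho^{-N}\,N^{C\log N}\,\big(\log_2(1/\epsilon)\big)^{3/2}.$$

*If $K\,dt\le1/2$, then $\rho^{-N}\le4^{KT}$.*

**Proof.** By a shift and a change of units, assume $\theta=0$ and $D=\sigma\sqrt{dt}=1$. Let $\bar V_n$ and $\bar G$ be the functions of the same instance without noise.

*The problem without noise.* We use Gusfield's halving argument [6]. The least cost of passing from one level to another in $j$ periods is a concave, piecewise affine function of the starting price. It has one piece when $j=1$. Splitting at the middle date writes it as a minimum of at most $N+1$ sums of two such functions. So it has at most $(2N+2)^{\lceil\log_2j\rceil}$ pieces.

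Let $\mathcal B_n$ be the set of breakpoints of the functions $\bar V_n(q,\cdot)$, over all feasible levels $q$. Then both $\sum_{n=1}^N|\mathcal B_n|$ and $S_0(\bar G)$ are at most

$$L=N(N+1)(2N+2)^{\lceil\log_2(N+1)\rceil}.$$

*Away from the breakpoints.* A concave, piecewise affine $f$ with slopes in $[0,1]$ and breakpoints $b$ satisfies

$$0\le f(v)-Ef(v+Z)\le\sum_b\psi(-|v-b|)\le\sum_be^{-(v-b)^2/2}.$$

Put $J_n(v)=\sum_{b\in\mathcal B_n}e^{-(v-b)^2/2}$ and $e_n(x)=\max_q|V_n(q,x)-\bar V_n(q,x)|$, where $q$ runs over the feasible levels. For a level $q'$, the expression in braces in eq. (2) differs from its version without noise by at most $J_{n+1}(\rho x)+Pe_{n+1}(x)$. The same bound therefore holds for $e_n(x)$.

We have $e_N=0$, and $\rho X_{n-1}$ is normal with mean $\rho^nx$ and variance at most $N-1$. Hence

$$|G(x)-\bar G(x)|\le2\sum_{n=1}^NE\big[J_n(\rho X_{n-1})\mid X_0=x\big]\le2\sum_{n=1}^N\sum_{b\in\mathcal B_n}e^{-(\rho^nx-b)^2/(2N)}.$$

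Consequently $|G-\bar G|\le\epsilon$ outside a union of at most

$$L'=L\Big(2\rho^{-N}\sqrt{2N\ln(2L/\epsilon)}+1\Big)$$

unit intervals. Outside this union, $\bar G$ has the sign of $G$ wherever $|G|>\epsilon$.

*Within a unit interval.* For a positive level $q$, the function $U(q,\cdot)-U(0,\cdot)$ is an affine function plus $Pf$, where $f$ is $1$-Lipschitz. For $l\ge2$, its $l$-th derivative is therefore at most $\int|\phi^{(l-1)}|\le\sqrt{(l-1)!}$ in absolute value. The last inequality is the Cauchy–Schwarz inequality for Hermite polynomials.

Suppose that this function alternates, with absolute values above $\epsilon$, at $l+1$ points of a unit interval. All terms of its $l$-th divided difference have the same sign, so that difference exceeds $\epsilon$ in absolute value. It is also at most $\sqrt{(l-1)!}/l!\le2^{-(l-1)/2}$. Thus $l\le1+2\log_2(1/\epsilon)$.

By Lemma 5, $G$ has at most $N(1+2\log_2(1/\epsilon))$ such alternations within a unit interval. At most two further alternations have exactly one endpoint in that interval. Altogether,

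$$\mathcal N_\epsilon\le L+L'\big(2+N+2N\log_2(1/\epsilon)\big),$$

which gives the stated bound. Finally, $1-v\ge4^{-v}$ for $0\le v\le1/2$. ∎

For the matching example we need a quantitative version of Lemma 4.

**Lemma 6** *There are absolute constants $\alpha_0\in(0,1/2]$ and $\kappa\in(0,1)$ with the following property. For $\alpha\le\alpha_0$ and $k\ge1$, there are $w_1,\dots,w_k>0$ and $y_0<\dots<y_{2^k}$ such that $w_k\ge0.08(\kappa\alpha^3)^k$, $B_k(y_i)\le w_k$ for even $i$, and $B_k(y_i)\ge4w_k$ for odd $i$.*

**Proof.** See Appendix 1. ∎

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. If $A>0$, $\sigma>0$, $K\,dt\le1/2$ and $KT\ge C$, then some demands and nonincreasing holding rates give*

$$\mathcal N_\epsilon\ge2^{cKT}\qquad\text{for }\epsilon=2^{-CKT}.$$

**Proof.** Let $r$ be the least integer with $\rho^r\le\alpha_0$. Then $\alpha_0/2\le\alpha\le\alpha_0$. Since $4^{-K\,dt}\le\rho\le e^{-K\,dt}$, we have $1/2\le rK\,dt\le\ln(2/\alpha_0)$. For large $KT$, the integer $k=\lfloor(N/r-1)/3\rfloor$ therefore lies between two positive constant multiples of $KT$.

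Apply Lemma 3 to the numbers and points of Lemma 6, with $\zeta=w_k/2$. The values $G(x^*+sy_i)$ alternate in sign. As $\lambda\ge D/2$ and $s\ge\sigma\sqrt{dt}$, their absolute values are at least

$$\frac{\lambda sw_k}2\ge0.02\,(\kappa\alpha_0^3/8)^k\,D\sigma\sqrt{dt}.$$

This exceeds $2^{-CKT}D\sigma\sqrt{dt}$ when $C$ is large enough. ∎

Thus, when $K\,dt\le1/2$ and $KT\ge\max\{C,\log^2N\}$, the worst-case number of thresholds at precision $2^{-CKT}$ is $2^{\Theta(KT)}$. When $KT$ is bounded, only quasi-polynomially many thresholds are visible with polynomially many bits of precision.

## 5 Conclusion

The single threshold of [4] survives any two of the following three features: a fixed ordering cost, several demand dates, and price noise. With all three, the worst-case number of thresholds is $2^{\Theta(N)}$. The cause is that an order commits the buyer to the date of the next order, and the loss from committing early has a peak at each indifference price of the later problem. Mean reversion spreads these peaks apart as one moves back in time, which keeps exponentially many of them visible at a precision of $O(KT)$ bits.

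Our examples rely on time-varying holding rates and on one demand that is much larger than the others. We do not know how many thresholds are possible with a constant holding rate. The exact base of the exponential, which lies between $2^{1/3}$ and $16$, also remains open.

**Appendix 1** *Proof of Lemma 6.*

**Proof.** We use the values $\psi(0)=0.398\ldots$, $\psi(-1)=0.083\ldots$, $\psi(-3/2)=0.029\ldots$ and $\psi(-2)=0.008\ldots$.

*Choice of $\kappa$.* Put $\delta=\psi(-1)$. For $1\le\tau\le2$, the equation $\tau\psi(\xi)=\delta$ has a unique solution $\xi_\tau$. It lies in $[-3/2,-1]$ and strictly decreases with $\tau$. The slope of $\tau\psi$ at this solution is

$$\mu(\tau)=\tau\Phi(\xi_\tau)=\delta\,\frac{\psi'(\xi_\tau)}{\psi(\xi_\tau)}.$$

The function $\psi$ is log-concave, being the integral of the log-concave function $\Phi$. Hence $\mu$ is nondecreasing. Also $\mu(2)=2\Phi(\xi_2)<2\Phi(\xi_1)=2\mu(1)$. Fix $\kappa$ with $\mu(2)/2<\kappa<\mu(1)$. Then

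$$1<\mu(\tau)/\kappa<2\qquad\text{for }1\le\tau\le2. \tag{12}$$

*The doubling step.* Call $z$ an *$\eta$-zero* of a continuous function $g$ if, for some $\tau$ with $1\le|\tau|\le2$,

$$|g(z+\xi)-\tau\xi|\le\eta\xi^2\qquad\text{for all }\xi\in\mathbb R. \tag{13}$$

Distinct $\eta$-zeros are at least $1/\eta$ apart. With $\nu=\alpha\sqrt{1+\alpha^2}$, define

$$F_\pm(v)=Eg^\pm(v+Z),\qquad\beta=\min\{F_+,F_-\},$$

$$\tilde\beta(v)=E\beta(v+\nu Z),\qquad\hat g(y)=\frac{\tilde\beta(\alpha^3y)-\delta}{\kappa\alpha^3}.$$

Let $I=[-2,-1/2]$. We claim that there are absolute constants $\eta\le1/100$ and $\alpha_0\le1/2$ such that, for $\alpha\le\alpha_0$, every $\eta$-zero $z$ of $g$ gives an $\eta$-zero of $\hat g$ in each of the intervals $(z+I)/\alpha^3$ and $(z-I)/\alpha^3$.

By translation assume $z=0$. By reflection it suffices to treat the first interval. Since $\beta$ is unchanged when $g$ is replaced by $-g$, we may also assume $\tau>0$.

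Equation (13) gives $0\le F_\pm(v)=O(1+v^2)$ and $F_+(v)-F_-(v)\le\tau v+\eta(1+v^2)$. In particular, $\beta=F_+$ on $[-3,-1/4]$. Writing $\Xi=v+\sqrt{1+\nu^2}\,Z$, we have

$$\tilde\beta(v)-\tau\psi(v)=E\big[g^+(\Xi)-\tau\Xi^+\big]+\tau\big[E\Xi^+-\psi(v)\big]+E(\beta-F_+)(v+\nu Z).$$

We estimate the three terms in the norm of $C^2(I)$, putting the derivatives on the Gaussian density. All estimates are uniform in $g$ and $\tau$.

1. The first term is $O(\eta)$, because $|g^+(\xi)-\tau\xi^+|\le\eta\xi^2$ and the variance of $\Xi$ lies in $[1,2]$.
2. The second term tends to zero with $\nu$, because $E\Xi^+=\sqrt{1+\nu^2}\,\psi(v/\sqrt{1+\nu^2})$.
3. The third term tends to zero with $\nu$, because $\beta-F_+$ is $O(1+v^2)$ and vanishes within distance $1/4$ of $I$.

Thus $\tilde\beta$ is as close to $\tau\psi$ in $C^2(I)$ as we wish, once $\eta$ and $\alpha_0$ are small. On $I$ we have $\tau\psi'\ge\Phi(-2)>0$. By eq. (12), we can therefore fix $\eta$ and $\alpha_0$ so that $|\tilde\beta''|\le2$ on $I$, and so that some $\xi^*\in[-7/4,-3/4]$ satisfies

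$$\tilde\beta(\xi^*)=\delta,\qquad\tau':=\tilde\beta'(\xi^*)/\kappa\in[1,2].$$

We use Taylor's formula when $\xi^*+v\in I$. Otherwise $|v|\ge1/4$, and we use the quadratic growth of $\tilde\beta$. Together these give an absolute constant $C_1$ with

$$|\tilde\beta(\xi^*+v)-\delta-\kappa\tau'v|\le C_1v^2\qquad\text{for all }v.$$

Hence $|\hat g(\xi^*/\alpha^3+\xi)-\tau'\xi|\le C_1\alpha^3\xi^2/\kappa$. Decreasing $\alpha_0$ until $C_1\alpha_0^3\le\kappa\eta$ proves the claim.

*Iteration.* Put $g_0(y)=y$, $g_j=\hat g_{j-1}$ and $a_j=(1-\alpha)\alpha^2(\kappa\alpha^3)^j$. The function $g_0$ has one $\eta$-zero. By the claim and the separation of $\eta$-zeros, $g_j$ has at least $2^j$ of them.

We have $Q^2f_0=a_0g_0$. Suppose that $Q^2f_{j-1}=a_{j-1}g_{j-1}$. Then $B_j(y)=a_{j-1}\beta(\alpha y)$, where $\beta$ is formed from $g_{j-1}$. For $j<k$ we choose $w_j=a_{j-1}\delta$, and get

$$Q^2f_j(y)=a_{j-1}\big(\tilde\beta(\alpha^3y)-\delta\big)=a_jg_j(y).$$

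It follows that $B_k(y)=a_{k-1}\beta(\alpha y)$, with $\beta$ formed from $g_{k-1}$. At each $\eta$-zero $z$ of $g_{k-1}$, eq. (13) gives

$$\beta(z)\ge\psi(0)-\eta>0.32,\qquad\beta(z\pm2)\le2\psi(-2)+5\eta<0.08.$$

Choose $w_k=0.08\,a_{k-1}\ge0.08(\kappa\alpha^3)^k$. Take $2^{k-1}$ of these zeros. The required points are $(z-2)/\alpha$ and $z/\alpha$ for each of them, together with $(z+2)/\alpha$ for the largest one. ∎
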